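\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[boxruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\lec}{\textsc{LeCaR}}
\newcommand{\spare}{\textsc{Spare}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}

\title{Cache Replacement with Spare Slots:\\ Bounded Regret with Little or No Eviction History}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning-based cache replacement treats policies such as LRU and LFU as experts and learns from a bounded history of evicted pages. We ask how many more misses a learner must suffer than its best expert, and how much history it needs. If the learner has the same $k$ slots as the experts, this regret must grow like $\sqrt T$ over $T$ requests. We show that one spare slot removes the growth. With $k+r$ slots, our algorithm \spare\ has regret $O(k^2\log N/r)$ against any $N$ policies on every time interval, and a lower bound matches this rate. We then show that spare slots can replace the history for priority policies, a class that includes LRU and LFU with persistent counts. The same optimal regret is attained with \emph{no} history once $r$ is of order $(Nk^2\log NT)^{1/3}$. With no history and only $O(N\log NT)$ spare slots, the regret is still $\mathrm{poly}(k,N)\log^6T$. No absolute constant number of spare slots and history entries achieves this.
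\end{abstract}

\section{Introduction}
The performance of a cache depends on its replacement policy, and no policy is best on every workload. \emph{Least Recently Used} (LRU) is hurt by scans, while \emph{Least Frequently Used} (LFU) is slow to notice changes in popularity. Adaptive algorithms such as ARC \citep{arc}, \lec\ \citep{lecar} and \textsc{Cacheus} \citep{cacheus} therefore mix policies. They learn from a \emph{history} that records the identifiers of recently evicted pages.

\citet{yusuf} sought a theory for this design. They wanted a guarantee of vanishing regret with a bounded history. They also wanted a learning rate that does not decay, since workloads change, and obtained one heuristically by setting $T=1$ in their formula. Their analysis concerns a surrogate cost attached to the learner's own evictions. It does not bound the number of misses in excess of what LRU or LFU would suffer on its own. For that quantity, the standard method simulates all $N$ experts, stores up to $Nk$ identifiers for caches of size $k$, and has regret $O(\sqrt{kT\log N})$ after $T$ requests \citep{blum}.

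In this paper we give the learner $r$ \emph{spare slots}, so that it has $k+r$ slots while each expert has $k$. A spare slot that holds a page on behalf of a second expert saves misses when the two experts disagree. These are also the only times at which learning costs anything, and we show that the savings can pay the whole cost. Our results are as follows.
\begin{enumerate}
\item For arbitrary policies and $1\le r\le k$, the regret is $O(k^2\log N/r)$ on every time interval, with a learning rate that depends only on $k$ and $r$ (Theorem~\ref{thm:spare}). This is optimal for $r\le k/8$, whereas $r=0$ forces growth like $\sqrt T$ (Theorem~\ref{thm:lower}).
\item For priority policies, a history of size $O(N(k/r)^2\log NT)$ gives the same regret. The history disappears once $r$ is of order $(Nk^2\log NT)^{1/3}$ (Theorem~\ref{thm:priority}).
\item For priority policies and no history, $O(N\log NT)$ spare slots give regret $\mathrm{poly}(k,N)\log^6T$ (Theorem~\ref{thm:log}). With any fixed numbers of spare slots and history entries, sufficiently many experts force regret polynomial in $T$ (Theorem~\ref{thm:const}).
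\end{enumerate}
For example, take $r=\varepsilon k$ with $k$ large compared with $N\varepsilon^{-3}\log NT$. A cache that remembers no evicted page then stays within $O(\varepsilon^{-1}\log N)$ refills of the best priority expert on every interval.

\section{Related Work}
\subsection{Combining replacement policies}
\citet{fiat} studied paging algorithms that are competitive against several others at once. \citet{blum} reduced the task to prediction with expert advice and switching costs. \citet{daniely} obtained regret $O(\sqrt{k|I|\log NT})$ on every interval $I$ for switching cost $k$. All of these methods follow the cache of every expert. A separate line of work competes with the best static set of pages \citep{paschos}.

Restricted access to the experts has so far led to larger regret. \citet{emek} pay a $T^{2/3}$ term when one predictor can be queried per round. Following \citet{antoniadis}, \citet{cosa} proved that the exponent $2/3$ is tight for metrical task systems with one query per round. Their lower bound builds on that of \citet{dekel} for bandits with switching costs. These models differ from ours, and none has spare capacity. \citet{ryabchenko} study delayed feedback when only a few rounds can be tracked at once, which is an abstract form of a bounded history.

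\subsection{Extra resources and sampling}
Comparing a cache with a smaller one goes back to \citet{sleator}. The closest predecessor of Theorem~\ref{thm:spare} is the work of \citet{bhaskara}. They showed that receiving the better of two sampled actions makes regret independent of the horizon. Their Lemma~7 allows the second sample to be used with only a small probability. \citet{guan} proved horizon-free bounds for adversarial bandits with several probes. We take from this work the idea that the surplus of a second choice pays for learning. Their actions have no state, can be changed for free, and are compared with one fixed action.

Our weight update is entropic mirror descent with weights kept away from zero, as in \citet{herbster} and \citet{buchbinder}. Priority policies are among the stack algorithms of \citet{mattson}. Evaluating a policy on a sample of the requests is common practice, in set dueling \citep{qureshi} and in miniature simulation \citep{waldspurger}. Our use of sampling is inspired by these methods, but we estimate an eviction threshold instead of a miss ratio.

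\section{Problem formulation: learning with spare slots and bounded history}
Pages $\sigma_1,\dots,\sigma_T$ are requested in order. A cache with $k$ slots is a sequence of sets with $C(0)=\emptyset$, $|C(t)|\le k$ and $\sigma_t\in C(t)\subseteq C(t-1)\cup\{\sigma_t\}$. Round $t$ is a \emph{miss} if $\sigma_t\notin C(t-1)$. There are $N\ge2$ experts, and $C_i(t)$ is the cache that expert $i$ would have if it ran alone with $k$ slots. The player has $k+r$ slots and a history of size $h$. Each round proceeds as follows.
\begin{enumerate}
\item The request $\sigma_t$ arrives, together with the experts' advice.
\item The player compares $\sigma_t$ with the pages in its cache and history. It has no other way of recognizing a page.
\item On a miss, the player pays $1$ and loads $\sigma_t$.
\item The player evicts pages so that at most $k+r$ remain. It keeps the identifiers of at most $h$ evicted pages.
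\end{enumerate}
The requests and advice are fixed in advance, and $T\ge2$. For randomized experts we condition on their coins. Let $M_A(I)$ and $M_i(I)$ count the misses of player $A$ and expert $i$ in an interval $I$ of rounds. The \emph{regret} is
\[
R_A(I)=\E[M_A(I)]-\min_{1\le i\le N}M_i(I),\qquad R_A(T)=R_A([1,T]).
\]
We write $u(t)$ for the last round before $t$ in which $\sigma_t$ was requested, if there is one.

For arbitrary policies, the advice is the sets $C_i(t)$. For a \emph{priority policy}, it is only a score $\pi_i(t)$. The scores $\pi_i(1),\dots,\pi_i(T)$ are distinct, and they increase along the requests to any one page. A page has the score of its latest request. On a miss with a full cache, the policy evicts its lowest-scoring page.

LRU has score $t$. LFU has the lexicographic score (request count, $t$), where counts survive eviction and may be exact or come from a count-min sketch. LRU-$K$ and sums such as $t+\beta\log(\text{count})$ with $\beta\ge0$ are also priority policies. We do not count memory that an expert uses to produce its advice. FIFO, ARC, and versions of LFU that forget counts are not priority policies. Among our upper bounds, only Theorem~\ref{thm:spare} covers them.

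We repeatedly use one fact: \emph{a priority policy always holds the $k-1$ highest-scoring pages}. Indeed, the rank of a page improves only when it is requested, and an evicted page has $k-1$ pages above it.

\section{Algorithms}
We first recall the standard method. We then present \spare\ and remove its history in two steps.

\subsection{Existing approach: following one simulated expert}
The standard method keeps exponential weights and copies the cache of one expert drawn from them. It changes expert as rarely as the weights allow, and each change costs at most $k$ misses.

\begin{theorem}[\citealp{blum}]
For any $N$ policies and known $T$, there is a player with $r=0$ and $R_A(T)=O(k+\sqrt{kT\ln N})$.
\end{theorem}

With learning rate $\eta$, the regret is of order $\eta kT+\eta^{-1}\ln N$. The first term is what forces $\eta$ to shrink with $T$.

\subsection{New approach: the \spare\ algorithm}
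We describe the algorithm for supersets of the experts' caches, as needed in Section~\ref{sec:priority}. A \emph{$K$-cover} of expert $i$ is a sequence of sets with $E_i(0)=\emptyset$ and
\[
C_i(t)\subseteq E_i(t)\subseteq E_i(t-1)\cup\{\sigma_t\},\qquad |E_i(t)|\le K.
\]
A page that leaves a cover returns only when it is requested. Let $g_t(i)=1$ if $\sigma_t\in E_i(t-1)$, and $g_t(i)=0$ otherwise.

The algorithm keeps a probability vector $w$ and the shifted weights $v_j=w_j+1/N$, which sum to $2$. An update with $g\in\{0,1\}^N$ sets
\begin{equation}\label{eq:update}
v'_j=\max\{1/N,\ v_je^{\eta g(j)}/Z\},\qquad w'_j=v'_j-1/N,
\end{equation}
where $Z\in[1,e^\eta]$ makes $\sum_jv'_j=2$. Such a $Z$ exists by continuity, and $g=0$ changes nothing. A \emph{champion} drawn from $w$ controls a main area of $K$ slots. A \emph{challenger} drawn from $v/2$ controls a side area of $q$ slots.

\begin{theorem}\label{thm:spare}
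Fix $K$-covers, an integer $1\le q\le K$ and a rate $\gamma\in[1/K,1]$. With $\eta=q/(160\gamma K^2)$, \spare\ uses $K+q$ slots and has regret at most $240K^2\ln(N+1)/q+6K$ on every interval. In particular, for any $N$ policies and $1\le r\le k$, taking $E_i=C_i$, $q=r$ and $\gamma=1$ gives
\[
R_{\spare}(I)\le \frac{240\,k^2\ln(N+1)}{r}+6k\qquad\text{for every interval }I.
\]
\end{theorem}

\begin{algorithm}[ht]
\KwIn{$K$-covers $E_1,\dots,E_N$; parameters $q,\gamma,\eta$}
Let $w_1$ be uniform. Draw the champion $c_1$ and challenger $c'_1$ independently and uniformly\;
\For{$t=1,2,\dots$}{
Serve $\sigma_t$\;
If request $u(t)$ is flagged, obtain $w_{t+1}$ from $w_t$ and $g_t$ by Eq.~\eqref{eq:update}. Otherwise set $w_{t+1}=w_t$\;
Move to $c_{t+1}\sim w_{t+1}$ and $c'_{t+1}\sim v_{t+1}/2$ by independent maximal couplings\;
Empty the main area if the champion changed, and the side area if the challenger changed\;
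$\text{main}\gets(\text{main}\cup\{\sigma_t\})\cap E_{c_{t+1}}(t)$\;
$\text{side}\gets(\text{side}\setminus\{\sigma_t\})\cap E_{c'_{t+1}}(t)$\;
With probability $q/(2K)$, offer $\sigma_t$ to the side area, which accepts if it has a free slot\;
Flag request $t$ with probability $\gamma$\;
}
\caption{\spare}
\end{algorithm}

A maximal coupling from $p$ to $p'$ keeps the current index $j$ with probability $\min\{1,p'_j/p_j\}$. Otherwise it draws an index in proportion to $(p'-p)^+$. The probability of a change is $\frac12\|p'-p\|_1$.

\begin{proof}
Fix an expert $i$, and put $z_j=\mathbf 1[j=i]+1/N$. We use the potentials
\[
\Phi(w)=\sum_jz_j\ln\frac{z_j}{v_j}\in\Big[0,\tfrac32\ln(N+1)\Big],\qquad
\Psi(w)=-\frac1N\sum_j\ln(Nv_j)\in[-\ln2,0].
\]
The ranges follow from $v_j\ge1/N$, $\sum_jv_j=\sum_jz_j=2$ and Jensen's inequality.

\emph{Step 1: one update.} Let $x=w\cdot g$, $y=v\cdot g$ and $d=\frac12\|w'-w\|_1$, so that $x\le y\le2$. Put $\alpha=e^\eta/Z-1$ and $\beta=1-1/Z$. Since $\eta\le1$, we have $0\le\alpha\le2\eta$ and $0\le\beta\le\eta$. A coordinate with $g(j)=1$ rises by $\alpha v_j$. Any other coordinate falls by $\min\{w_j,\beta v_j\}$, which lies between $\beta w_j$ and $\beta v_j$. Hence $d=\alpha y$ and $w'\cdot g=x+d$.

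Write $\ln(v'_j/v_j)=\eta g(j)-\ln Z+\lambda_j$, where $\lambda_j\ge0$ and $\lambda_jw'_j=0$. Since $\sum_jv'_j\ln(v'_j/v_j)\ge0$,
\begin{equation}\label{eq:phi}
\Phi(w)-\Phi(w')\ge\sum_j(z_j-v'_j)\ln\frac{v'_j}{v_j}\ge\eta\,(g(i)-x-d).
\end{equation}
Next, $\beta(1-x)\le d\le2\eta y$ and $\beta x\le\eta y$, so $\beta\le3\eta y$. Convexity of $\Psi$ and $\sum_j(v'_j-v_j)=0$ give
\[
\Psi(w')-\Psi(w)\ge\sum_j\frac{w_j}{v_j}(v'_j-v_j)\ge\alpha x-\beta(1-x).
\]
Splitting $d=\alpha yx+\alpha y(1-x)\le2\alpha x+2\eta(1-x)y$, we obtain
\begin{equation}\label{eq:psi}
d\le2\big(\Psi(w')-\Psi(w)\big)+8\eta(1-x)y.
\end{equation}

\emph{Step 2: counting misses.} Call round $t$ \emph{disturbed} if $g_t(c_t)=1$ and the champion changed in a round strictly between $u(t)$ and $t$, or if the same holds for the challenger. Let $t'$ be the last such change. Then $\sigma_t$ was in the new expert's cover at time $t'$, and $t$ is its first request after $t'$. So each change accounts for at most $K$ disturbed rounds. Of the changes made before $I$, only the last one of each kind affects $I$.

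Condition on all coins except the offers, and consider an undisturbed round. If $g_t(c_t)=1$, the page is in the main area. If $g_t(c'_t)=1$, it is in the side area provided it was accepted in round $u(t)$. At that moment the side area held only other pages of the challenger's cover whose latest requests had been offered. The expected number of such pages is at most $q/2$. By Markov's inequality a slot was free with probability at least $1/2$, independently of the offer in round $u(t)$. The page was therefore accepted with probability at least $q/(4K)$.

Given the flags, $c_t$ and $c'_t$ are independent with laws $w_t$ and $v_t/2$. Let $x_t=w_t\cdot g_t$, $y_t=v_t\cdot g_t$, and
\[
S=\E\sum_{t\in I}(1-x_t)y_t,\qquad V=\E\sum_{t\in I}\tfrac12\|w_{t+1}-w_t\|_1.
\]
The expected number of changes in $I$ is $\frac32V$. Consequently
\begin{equation}\label{eq:misses}
\E[M_{\spare}(I)]\le\E\sum_{t\in I}(1-x_t)-\frac{q}{8K}S+\frac32KV+2K.
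\end{equation}

\emph{Step 3: summing.} The map $u$ is injective, so the flag used in round $t$ is independent of $w_t$. If $u(t)$ is undefined, then $g_t=0$. Taking expectations in Eqs.~\eqref{eq:phi} and~\eqref{eq:psi} and telescoping over $I$ gives
\[
\E\sum_{t\in I}(g_t(i)-x_t)\le\frac V\gamma+\frac{3\ln(N+1)}{2\gamma\eta},\qquad V\le2\ln2+8\gamma\eta S.
\]
Now use $M_i(I)\ge\sum_{t\in I}(1-g_t(i))$ and $1/\gamma\le K$ in Eq.~\eqref{eq:misses}:
\[
\E[M_{\spare}(I)]-M_i(I)\le\frac{3\ln(N+1)}{2\gamma\eta}+\Big(20K\gamma\eta-\frac q{8K}\Big)S+(2+5\ln2)K.
\]
Our choice of $\eta$ makes the coefficient of $S$ zero, which proves the bound.
\end{proof}

\paragraph{A constant learning rate:} For arbitrary policies the rate is $\eta=r/(160k^2)$, whatever $T$ and $N$ are. Since the bound holds on every interval, a workload with several phases costs one copy of the bound per phase, against the best expert of each phase.

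Storing the experts' caches takes a history of at most $(N-1)k$ entries. To see this, postpone each eviction until its slot is needed, and evict pages outside $\bigcup_iC_i(t)$ first. A page of the union is then evicted only when all $k+r$ slots hold pages of the union. For two experts, a history as large as the cache and one spare slot thus give regret $O(k^2)$ forever.

\paragraph{Optimality of the bound:} The next theorem holds for every history size.

\begin{theorem}\label{thm:lower}
Let $1\le r\le k/8$ and $T\ge k^3\log_2N/r^2$. For every player $A$ there is an input with $N$ priority policies on which
\[
R_A(T)\ge\frac{(k-1)^2\lfloor\log_2N\rfloor}{18(r+1)}.
\]
For $r=0$, $k\ge3$ and large $T$, two priority policies force $R_A(T)=\Omega(\sqrt{T/k})$.
\end{theorem}

\begin{proof}
A \emph{block} requests two groups of $k-1$ fresh pages. It then requests one group again, chosen by a fair coin. Any player has at most $(k+r)/2$ expected hits in a block. The input has $\lfloor\log_2N\rfloor$ segments of $n$ blocks, and is padded by repeating the last request.

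Index the experts by bit strings, using copies if $N$ is not a power of two. In segment $j$, an expert favors the group named by its $j$-th bit. Its scores are lexicographic in (block number, whether the page is favored, $t$). It therefore has $k-1$ hits whenever its favored group is repeated.

Some expert favors the majority outcome in every segment. By Khintchine's inequality, the expected size of that majority is at least $n/2+\sqrt{n/8}$. The expected regret per segment is thus at least $(k-1)\sqrt{n/8}-(r+1)n/2$. Let $n_0=(k-1)^2/(8(r+1)^2)\ge1$, and take $n=\lfloor n_0\rfloor=xn_0$ with $x\in[\frac12,1]$. The bound becomes
\[
(2\sqrt x-x)\frac{(k-1)^2}{16(r+1)}\ge\frac{(k-1)^2}{18(r+1)}.
\]
The blocks fit in $T$ rounds, and some outcome of the coins attains the expectation.

For $r=0$, request $k+1$ pages independently and uniformly. Any player misses with probability at least $1/(k+1)$ in each round. Take two experts that rank pages in fixed orders, with disjoint pairs of lowest pages. Once all pages have appeared, each expert lacks one page, and these two pages differ. Each expert then misses at rate $1/(k+1)$. The difference of their miss counts is a symmetric random walk that moves with probability $2/(k+1)$. The better expert therefore has $T/(k+1)-\Omega(\sqrt{T/k})$ expected misses for large $T$.
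\end{proof}

\subsection{Application to LRU, LFU and other priority policies}\label{sec:priority}
We now run \spare\ without simulating the experts. From here on, the player knows $T$.

\begin{theorem}\label{thm:priority}
For $N$ priority policies and $3\le r\le k$, there is a player with history size $O(N(k/r)^2\log NT)$ whose regret on every interval is $O(k^2\log N/r)$. There is an absolute constant $c$ such that, if also $r\ge c\,(Nk^2\log NT)^{1/3}$, the same regret is attained with no history.
\end{theorem}

The proof describes each expert by a single threshold. Fix an expert and omit its index. Let $\kappa(t)$ be the $k$-th highest score of a page at time $t$, or $-\infty$ if fewer than $k$ pages have appeared. It is nondecreasing. For a page $p$ whose latest request is in round $u\le t$, define its \emph{effective score}
\[
e_t(p)=\max\Big\{\pi(u),\ \min_{u<u'\le t}\pi(u')\Big\},\qquad\min\emptyset=+\infty.
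\]
It does not increase between requests to $p$, and it can be maintained with two numbers. The second term accounts for the slot in which a policy must hold a low-scoring page that it has just loaded. For any $\theta$, at most one page has a score below $\theta$ and an effective score of at least $\theta$. This is because its latest request must be the last request with a score below $\theta$.

\begin{lemma}\label{lem:threshold}
Every $p\in C(t)$ satisfies $e_t(p)\ge\kappa(t)$.
\end{lemma}

\begin{proof}
Let $u$ be the latest request to $p$, and suppose $\pi(u)<\kappa(t)$. Then one of the top $k$ pages is absent from $C(t)$, and it must be the page $z$ of score $\kappa(t)$. It was evicted in some round $t'\le t$ after its latest request. The score of $p$ has always been below $\kappa(t)$, so $p\notin C(t'-1)$ and $u\ge t'$. From round $t'$ on, at least $k-1$ pages score above $z$. For $u<u'\le t$, the cache $C(u')$ therefore consists of $p$ and the top $k-1$ pages. It contains $\sigma_{u'}\ne p$, so $\pi(u')>\kappa(t)$.
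\end{proof}

\begin{lemma}\label{lem:sketch}
Let $1\le a\le k$ be an integer and $K=k+a+1$. With a random list of $O((k/a)^2\log NT)$ pages per expert, one can maintain thresholds $\theta_i(t)$ such that, with probability at least $1-1/T$, all the sets
\[
E_i(t)=\{p:\ e_{i,t}(p)\ge\theta_i(t)\}
\]
form $K$-covers. Suppose they do, and flag each request independently with probability $\gamma\le1/K$. With probability at least $1-1/T$, every $E_i(t)$ has $O(\log NT)$ pages whose latest request is flagged.
\end{lemma}

\begin{proof}
Mark each request independently with probability $\rho=\min\{1,16k\ln(2NT^2)/a^2\}$. Call a page marked if its latest request is marked. Let $\ell=\lfloor\rho(k+a/2)\rfloor$. Let $\theta(t)$ be the maximum, over $t'\le t$, of the $(\ell+1)$-st highest score of a marked page at time $t'$, taken as $-\infty$ if there is none.

To maintain $\theta$, keep the marked pages with score at least $\theta$. There are at most $\ell+1$ of them. In each round, delete the old entry of $\sigma_t$ and insert a new one if it qualifies. If the list has at least $\ell+1$ pages, raise $\theta$ to its $(\ell+1)$-st score and delete what lies below.

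Fix $t$. By Chernoff bounds, each of the following events has probability at most $\exp(-\rho a^2/(16k))$, and both are impossible if $\rho=1$:
\begin{itemize}
\item the top $k$ pages include more than $\ell$ marked pages;
\item at least $k+a$ pages have appeared, and the top $k+a$ include at most $\ell$ marked pages.
\end{itemize}
With probability at least $1-1/T$, neither event occurs for any expert or time. The absence of the first gives $\theta(t)\le\kappa(t)$, so $C(t)\subseteq E(t)$ by Lemma~\ref{lem:threshold}. The absence of the second shows that at most $k+a$ pages score at least $\theta(t)$, so $|E(t)|\le K$. Since $\theta$ is nondecreasing, a page enters $E$ only when requested.

Finally, $E_i(t)$ has more than $j$ flagged pages with probability at most $\binom K{j+1}\gamma^{j+1}\le2^{-j}$. Take $j=\lceil\log_2(NT^2)\rceil$ and a union bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:priority}]
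Run \spare\ on the covers of Lemma~\ref{lem:sketch}, with $a=q=\lfloor r/3\rfloor$ and $\gamma=1/K$. It uses $K+q\le k+r$ slots. Each page in the main or side area carries its effective score for the expert controlling that area, so membership in the cover can be tested. For each expert $i$, keep a \emph{watch list} of the flagged pages of $E_i(t)$ with their effective scores. If request $u(t)$ is flagged, then $g_t(i)=1$ exactly when $\sigma_t$ is on list $i$. If $\sigma_t$ is on no list, no update is needed.

Condition on marks that produce covers, and apply Theorem~\ref{thm:spare} to the algorithm with unlimited watch lists. The real player agrees with it until a size limit is exceeded, and switches to LRU if that happens. The exceptional events have total probability at most $2/T$, so they add at most $2$ to the regret.

Every list entry is created when its page is requested. The page can therefore be kept in the cache instead of the history. For the second claim, apply the first with $\lfloor r/2\rfloor$ spare slots and keep the lists in the remaining ones.
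\end{proof}

This player stores $O(1)$ numbers per entry and $O(N)$ other numbers. By Theorem~\ref{thm:lower}, for $r\le k/8$ and $T\ge k^3\log_2N/r^2$, unlimited history would improve its worst-case regret by at most a constant factor.

\subsection{Logarithmically many spare slots}
When $r$ is logarithmic and there is no history, Lemma~\ref{lem:sketch} gives only covers that are too large to hold. We can still use them to discard requests that every expert misses. The remaining misses of an expert are measured by following it.

\begin{theorem}\label{thm:log}
For $N$ priority policies, there is a player with no history and $O(N\log NT)$ spare slots such that $R_A(T)\le\mathrm{poly}(k,N)\log^6T$.
\end{theorem}

We reduce the theorem to the following \emph{restart game}. For each expert $i$ and integer $s\ge0$ there is a fixed, hidden set $\cR_i(s)$ of rounds after $s$. These sets satisfy
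\begin{equation}\label{eq:nested}
\cR_i(s')\subseteq\cR_i(s)\qquad\text{for }s\le s'.
\end{equation}
After any round $s\ge0$, the player may start the \emph{run} $(i,s)$, which replaces the current run. Some run must always be active. In round $t$ the player learns only whether $t$ belongs to the set of the current run. If it does, the round is a \emph{rescue}. The cost is the number of runs plus the number of rescues.

\begin{lemma}\label{lem:game}
For each $\gamma\in(0,1]$, some strategy for the $T$-round restart game has expected cost at most $(1+\gamma)\min_i|\cR_i(0)|+\mathrm{poly}(N/\gamma)\log^6T$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Apply Lemma~\ref{lem:sketch} with $a=k$ and $\gamma=1/(NK+1)$. Keep the threshold lists and watch lists in spare slots, together with the times of their requests. As before, at a cost of $2$ we may condition on valid covers and ignore overflow. Let $U(t)=\bigcup_iE_i(t)$. Call round $t$ \emph{relevant} if $\sigma_t\in U(t-1)$, and let $Q$ count the other rounds. Every expert misses in those $Q$ rounds.

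Let $\kappa_i^s(t)$ be the $k$-th highest score for expert $i$ among the pages requested in $(s,t]$, or $-\infty$ if there are fewer than $k$. The run $(i,s)$ holds those of these pages that satisfy $e_{i,t}(p)\ge\kappa_i^s(t)$. This takes at most $k+1$ slots. It can be done online, since the run holds its own top $k$ pages. Call a relevant round $t$ \emph{exposed} for $(i,s)$ if
\[
u(t)>s\quad\text{and}\quad e_{i,t-1}(\sigma_t)<\kappa_i^s(t-1).
\]
Let $\cR_i(s)$ consist of the exposed rounds for which request $u(t)$ is flagged. Since $\kappa_i^s(t)$ is nonincreasing in $s$, Eq.~\eqref{eq:nested} holds. In a rescue the page is on a watch list, so the player has a hit and observes the rescue. We choose the runs by Lemma~\ref{lem:game}.

During a run $(i,s)$, a relevant round with $u(t)\le s$ is the first request after $s$ to a page of $U(s)$. There are at most $NK$ such rounds per run. Any other relevant miss is exposed and unflagged. Whether round $t$ is exposed for the current run depends only on the strategy's coins and the flags of $u(t')$ for $t'<t$. It is therefore independent of the flag of $u(t)$. So the expected number of exposed, unflagged rounds is $(1-\gamma)/\gamma=NK$ times the expected number of rescues. Hence the player's expected misses are at most $Q+NK\,\E[\text{cost}]$.

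By Lemma~\ref{lem:threshold}, expert $i$ misses in every round exposed for $(i,0)$. Writing $M_i=M_i([1,T])$, we get $\E|\cR_i(0)|\le\gamma(M_i-Q)$. Apply Lemma~\ref{lem:game} for each outcome of the flags. Since $NK\gamma=1-\gamma$, the expected misses are at most
\[
Q+(1-\gamma)(1+\gamma)(M_i-Q)+\mathrm{poly}(k,N)\log^6T\le M_i+\mathrm{poly}(k,N)\log^6T.\qedhere
\]
\end{proof}

It remains to solve the game. We would like to run a bandit algorithm on long epochs. Epochs of fixed duration may contain wildly different numbers of rescues. Epochs that end after a fixed number of rescues cost the same for every expert. We instead define a clock common to all experts, and estimate it while spending almost all of the cost on a single expert.

\begin{proof}[Proof of Lemma~\ref{lem:game}]
Set
\begin{gather*}
B=\lceil4(2N+1)/\gamma\rceil,\quad D=B+2N+1,\quad L=\lceil\log_2(2T)\rceil,\quad\delta=\gamma/(110D),\\
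b=\lceil4DL/\delta\rceil,\quad m=3b^2,\quad n=\lceil(bL/\delta)^2\rceil,\quad H=mn,\quad G=2DH.
\end{gather*}
Then $G/\delta\le\mathrm{poly}(N/\gamma)\log^6T$. We may assume $G\le T$, since otherwise a single run suffices. Fix an expert $i$, and let $Y=|\cR_i(0)|$. Now extend the game by declaring every round after $T$ a rescue for every run. The strategy simulates these rounds, which can only add to its cost.

\emph{Step 1: ticks and laps.} A \emph{tick} runs experts $1,\dots,N$ in turn, each until its first rescue. It costs $2N$. A \emph{$c$-lap} runs expert $c$ until its $B$-th rescue and then plays a tick. It costs $D$. Let $\varphi_0(s)$ and $\varphi_c(s)$ be the end times of a tick and a $c$-lap started after round $s$. By Eq.~\eqref{eq:nested}, these maps are nondecreasing.

For $0\le c\le N$ and an interval $I$, let $\nu_c(I)$ be the largest number of disjoint intervals $(s,\varphi_c(s)]$ inside $I$. By monotonicity, playing them back to back from the start of $I$ attains this number. For adjacent intervals,
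\begin{equation}\label{eq:add}
\nu_c(I)+\nu_c(J)\le\nu_c(I\cup J)\le\nu_c(I)+\nu_c(J)+1.
\end{equation}
By Eq.~\eqref{eq:nested}, each tick inside the initial run of a lap contains one of that run's $B$ rescues. A lap therefore contains at most $B+2$ disjoint ticks. So at most $D$ members of a disjoint family of ticks end in any one lap. Since every lap contains a tick,
\begin{equation}\label{eq:compare}
\nu_c(I)\le\nu_0(I)\le D(\nu_c(I)+1).
\end{equation}
The count $\nu_0$ is our clock.

\emph{Step 2: a stage.} A \emph{stage} with champion $c$ starts after some round $s$. Let $t_a$ be the $a$-th iterate of $\varphi_c$ at $s$, with $t_0=s$. Draw $a\in\{0,\dots,m-1\}$ and $j\in\{1,\dots,L\}$ uniformly and independently, and play $a$ laps. Let $I$ be the dyadic interval $(x2^j,(x+1)2^j]$ that contains $t_a+1$, and let $I',I''$ be its halves.

If $a\ge1$ and $t_{a-1}+1\in I$, no probe is made. Otherwise, \emph{probe} the part of each half that lies after $t_a$. This means playing ticks from the start of that part until $b$ are completed or the half ends. Outside the probes, play $c$-laps, abandoning a lap if a probe interrupts it. The stage ends when its $m$-th lap is completed, and a probe that has not yet begun is cancelled. Let $X',X''$ count the ticks completed in the two probes, with value $0$ for a probe not made. The stage reports
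\[
Z=mL\,(X'+X''-b)^+\in[0,mLb].
\]
It costs at most $(m+1)D+4Nb\le(1+\delta)mD$.

An \emph{epoch} plays stages with one champion until their reports sum to at least $H$ or $n$ stages are completed. It costs at most $G$. Each round after $T$ costs at least $1$, so an epoch begun before time $T$ ends by $T+G\le2^L$.

\emph{Step 3: the report measures the clock.} Let $S$ be the interval occupied by a stage, and let $\bar Z$ be the mean of $Z$ given $s$ and $c$. We claim that, for every outcome of $(a,j)$,
\begin{equation}\label{eq:bias}
|\bar Z-\nu_0(S)|+1\le\delta\,\nu_0(S).
\end{equation}
Let $J=(s,t_m]$. Since $S$ contains $m$ disjoint laps, $J\subseteq S$. The stage consists of at most two probes and three stretches of laps. So Eqs.~\eqref{eq:add} and~\eqref{eq:compare} give $\nu_c(S)\le m+2b+4$, then $\nu_c(S\setminus J)\le2b+4$, and finally
\begin{equation}\label{eq:SJ}
m\le\nu_0(J)\le\nu_0(S)\le\nu_0(J)+3bD.
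\end{equation}

Let $\mu(I)$ count the iterates $\varphi_0(s),\varphi_0(\varphi_0(s)),\dots$ that lie in $I\cap J$. Then $\mu(J)=\nu_0(J)$. By monotonicity, every tick inside $J$ contains an iterate. So $\mu(I)-1\le\nu_0(I)\le\mu(I)$ for intervals $I\subseteq J$. For a dyadic interval $I\subseteq(0,2^L]$ of length at least $2$, put
\begin{align*}
F(I)&=\min\{\mu(I'),b\}+\min\{\mu(I''),b\}-\min\{\mu(I),b\}\\
&=\big(\min\{\mu(I'),b\}+\min\{\mu(I''),b\}-b\big)^+.
\end{align*}
The first expression telescopes over the dyadic tree, so $\sum_IF(I)=\mu(J)-b$.

A dyadic interval containing some $t_a+1$ with $a<m$ is probed for exactly one pair $(a,j)$. Let $\hat F(I)$ be the resulting value of $(X'+X''-b)^+$, and set $\hat F(I)=0$ for all other intervals. Then $\bar Z=\sum_I\hat F(I)$. We compare $F$ and $\hat F$ in three cases.
\begin{itemize}
\item If $I$ contains no $t_a+1$ with $a<m$, then $I\cap J$ lies in one lap. So $\mu(I)\le D\le b$ and $F(I)=\hat F(I)=0$.
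\item At most $L$ intervals contain $t_m+1$. For each of them, $|F(I)-\hat F(I)|\le b$.
\item Any remaining interval ends by $t_m$, so neither probe is cancelled. The part of $I\cap J$ up to $t_a$ lies in one lap. Hence $F(I)-D-2\le\hat F(I)\le F(I)$. A difference requires $F(I)>0$ and thus $\mu(I)>b$. This holds for at most $\mu(J)/b$ intervals of each length.
\end{itemize}
Together with Eq.~\eqref{eq:SJ}, this bounds the left side of Eq.~\eqref{eq:bias} by
\[
(b+bL+3bD+1)+\frac{(D+2)L}b\,\mu(J)\le6bDL+\frac\delta2\mu(J)\le\frac\delta2m+\frac\delta2\mu(J)\le\delta\,\nu_0(S).
\]

\emph{Step 4: all champions have nearly the same epoch.} Fix the start and champion of an epoch $P$. Let $\Sigma$ be the sum of its reports, and let $W$ be the sum of $Z-\bar Z$ over its stages. This is a stopped martingale with at most $n$ increments, so $\E|W|\le\sqrt n\,mLb\le\delta H$. By Eqs.~\eqref{eq:add} and~\eqref{eq:bias},
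\[
|\Sigma-\nu_0(P)|\le\delta\nu_0(P)+|W|.
\]
We always have $\Sigma\le H+mLb\le(1+\delta)H$. Moreover, either $\Sigma\ge H$, or $n$ stages were played and $\nu_0(P)\ge mn=H$. In both cases $|\nu_0(P)-H|\le4\delta H+2|W|$. Each stage contains $m$ laps, so we conclude that
\begin{equation}\label{eq:epoch}
\E|\nu_0(P)-H|\le6\delta H,\qquad\text{cost}(P)\le(1+\delta)D\,\nu_c(P).
\end{equation}

\emph{Step 5: choosing champions.} Play epochs until round $T$ is covered, and let $\bar e$ be their expected number. Before epoch $e$, draw the coins for all its stages. This determines the interval $P_e^c$ and cost $\ell_e(c)\in[0,G]$ that each champion $c$ would produce. Draw the champion $c_e$ by EXP3 \citep{auer}, using
\[
p_e(c)\propto\exp\Big(-\xi\sum_{e'<e}\hat\ell_{e'}(c)\Big),\qquad\hat\ell_e(c)=\frac{\ell_e(c)\mathbf 1[c_e=c]}{p_e(c)},\qquad\xi=\frac\delta{NG}.
\]
The standard inequality for exponential weights with nonnegative losses is
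\[
\sum_e\big(p_e\cdot\hat\ell_e-\hat\ell_e(i)\big)\le\frac{\ln N}\xi+\frac\xi2\sum_e\sum_cp_e(c)\hat\ell_e(c)^2.
\]
The past determines whether epoch $e$ is played. Taking expectations therefore gives
\begin{equation}\label{eq:exp3}
\E[\text{cost}]\le\E\sum_e\ell_e(i)+\frac{NG\ln N}\delta+\delta DH\bar e.
\end{equation}

The actual epoch $P_e$ and the alternative $P_e^i$ start together. By Eqs.~\eqref{eq:add} and~\eqref{eq:compare},
\[
\nu_i(P_e^i)\le\nu_i(P_e)+1+|\nu_0(P_e^i)-\nu_0(P_e)|.
\]
By Eq.~\eqref{eq:epoch}, the last two terms have mean at most $13\delta H$, given the earlier epochs. Let $\nu^*=\nu_i((0,T+G])$. Then $\sum_e\nu_i(P_e)\le\nu^*$, so
\[
\E\sum_e\ell_e(i)\le(1+\delta)D(\nu^*+13\delta H\bar e).
\]
Each epoch has at least $H/2$ ticks in conditional expectation, so Eq.~\eqref{eq:compare} gives $H\bar e\le2D(\nu^*+1)$. Substituting in Eq.~\eqref{eq:exp3},
\[
\E[\text{cost}]\le(1+55\delta D)\,D(\nu^*+1)+\frac{NG\ln N}\delta.
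\]
Finally, every $i$-lap contains $B$ rescues of the run $(i,0)$, so $B\nu^*\le Y+G$. Also $55\delta D=\gamma/2$ and $D\le(1+\gamma/4)B$. The expected cost is therefore at most $(1+\gamma)Y+O(NG\ln N/\delta)$.
\end{proof}

\paragraph{A constant number of slots is not enough:} With the experts' caches in hand, one spare slot serves any number of experts. This fails when the history is bounded.

\begin{theorem}\label{thm:const}
Fix $k\ge3$, $r$ and $h$, and let $N=r+h+3$. For large $T$, every player has regret $\Omega\big((T/k)^{2^{-N-1}}\big)$ on some input with $N$ priority policies.
\end{theorem}

\begin{proof}
Suppose the regret is always at most an integer $R\ge1$. Put $Q=4(R+1)$, and suppose $T\ge kQ^{2^{N+1}}$. We derive a contradiction. Let $p_j=Q^{1-2^j}$ and $n_j=Q^{2^{j-1}}/2$. Then $p_0=1$, $n_jp_{j-1}=2(R+1)$ and $p_j=p_{j-1}/(2n_j)$.

A \emph{sweep} requests each of $k-2$ fixed hot pages once. For $1\le j\le N$, a level-$j$ block opens with a fresh page. It continues with $n_{j+1}$ blocks of level $j+1$, or with $n_{N+1}$ sweeps if $j=N$. The base input is one level-$0$ block consisting of $n_1$ level-$1$ blocks. Its length is at most $k\prod_{j=1}^{N+1}n_j\le T$, and we pad it by repeating the last request.

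Expert $j$ ranks hot pages first, opening pages of level $j$ next, and all others last, breaking ties by recency. For a block $V$ of level $j-1$, the \emph{variant at $V$} opens all children of $V$ with one common page. The scores are unchanged. On this variant and on the base input, expert $j$ misses only first requests. So the regret is the player's expected number of misses on repeated requests.

On the base input, let $A_V$ be the event that the opening pages of $V$ and its ancestors are all in the cache or history when $V$ ends. This event is certain at level $0$. Suppose $\Pr(A_V)\ge p_{j-1}$ for a block of level $j-1$. If the player forgets the opening page of each child by the end of that child, it behaves identically on the variant at $V$. There it misses $n_j-1$ repeated requests. So this happens with probability at most $R/(n_j-1)\le p_{j-1}/2$. Hence some child $V'$ has $\Pr(A_{V'})\ge p_{j-1}/(2n_j)=p_j$.

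By induction, some block $V$ of level $N$ has $\Pr(A_V)\ge p_N$. On this event only $k+r+h-N=k-3$ places remain for hot pages throughout $V$, so every sweep has a miss. The regret on the base input is then at least $p_N(n_{N+1}-1)>R$, a contradiction.
\end{proof}

\section{Conclusions}
We have measured a learning cache by its misses in excess of the best expert running on its own. With no spare slot, this regret grows like $\sqrt T$. With $1\le r\le k/8$ spare slots, its optimal value over long horizons is $\Theta(k^2\log N/r)$. A constant learning rate attains this value on every interval.

For priority policies, spare slots also replace the eviction history. A number of order $(Nk^2\log NT)^{1/3}$ preserves the optimal regret, and $O(N\log NT)$ keep it polylogarithmic in $T$. The last bound is only qualitative, since our proof gives degree $20$ in $k$. We have not determined the fewest spare slots that a cache without history needs for either guarantee.

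\end{document}
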